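# Predictability horizons and joint ergodicity: an independence–rigidity dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

When several chaotic maps start from the same point, do their trajectories become statistically independent? For expanding maps of the interval, Bergelson and Son proved that they do if the entropies are distinct. We address the remaining case, in which entropies coincide. We prove that $C^2$ expanding circle maps become independent along every curve of initial conditions if and only if no two of them have iterates that are smoothly conjugate up to finite covers. For analytic maps that are not smoothly conjugate to linear ones, we decide each analytic curve separately, which characterizes joint ergodicity. We also remove the exceptional base from the Bergelson–Son theorem on continued fractions and $\beta$-expansions. The main observation is that the difference between the predictability horizons of two maps of equal entropy is essentially a martingale.

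## 1 Introduction

A real number can be expanded in many ways, and each expansion records a trajectory of a chaotic map. Whether the digits of different expansions are independent is a question about *joint ergodicity*: does
$$(f_1^n(x),\dots,f_k^n(x))$$
equidistribute, for almost every $x$, with respect to the product of the invariant measures? The ergodic theorem does not answer this, because the initial conditions lie on the diagonal, which has measure zero.

Bergelson and Son (2023a,b) gave a positive answer for a large class of interval maps with distinct entropies. This hypothesis cannot simply be dropped, since a map is not independent of itself. Yet it also excludes unrelated maps, such as the Gauss map and the $\beta$-transformation with $\log\beta=\pi^2/(6\log 2)$. The problem is to identify the true obstruction to independence.

We start from an idea of Aceituno et al. (2025), who studied forecasting losses. Over a horizon $n$, the sensitivity of a chaotic trajectory grows like $e^{\lambda n}$ while the trajectory stays bounded, so it must oscillate on a scale of about $e^{-\lambda n}$. We apply this to several maps at once. A trajectory that oscillates much faster than the others averages out before they move. If the exponents are equal, the comparison depends on the fluctuations around $e^{\lambda n}$, and we show that these can stay synchronized only for a rigid reason.

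Our contributions are:

- a necessary and sufficient condition for expanding circle maps to be independent along all curves, with a polynomial mixing rate (Theorem 4.6);
- a characterization of joint ergodicity for non-linearizable analytic expanding circle maps (Theorem 4.7);
- joint normality of continued fractions and $\beta$-expansions with no exceptional base (Theorem 5.1).

We first review earlier work and fix notation. We then present the theory and its applications. The main text gives outlines, and Appendix A contains the complete proofs.

## 2 Related works

Joint ergodicity was introduced by Berend and Bergelson (1984), who characterized it for commuting transformations. Berend (1985) treated group endomorphisms. The closest works to ours are those of Bergelson and Son, which establish mean (2023a) and pointwise (2023b) joint ergodicity for interval maps of distinct entropies. Apart from special examples, we know of no result for equal entropies, although we may have missed very recent work. In physics, the correlation between trajectories of two maps is called the classical fidelity (Benenti and Casati, 2002). Liverani, Marie and Vaienti (2007) analyzed it rigorously for random perturbations.

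Several of our tools have precedents. The passage from local averages to equidistribution by martingale differences follows Hochman and Shmerkin (2015). Our martingale combines the method of Gordin (1969) with dyadic averaging as in Makarov (1990). Infinite Birkhoff sums were studied as distributions by Grotta-Ragazzo and Smania (2021). Rigidity by magnification appears in Shub and Sullivan (1985) and Hochman (2012). Lemma A.8 is a known type of estimate (Alexander, 2013; Armstrong and Zeitouni, 2016). Our treatment of analytic curves is modelled on avoidance arguments in homogeneous dynamics (Shah, 2009).

## 3 Background and Notation

### 3.1 Expanding maps

Let $\mathbb T=\mathbb R/\mathbb Z$. We consider maps $f:\Omega\to\mathbb T$, where $\Omega\subsetneq\mathbb T$ is open and of full measure, and $f$ is $C^2$ and injective on each component of $\Omega$. Write $d(x)$ for the distance from $x$ to $\mathbb T\setminus\Omega$, and $P$ for the operator that pushes densities forward by $f$. We call $f$ **admissible** if, for some $C,\kappa>0$:

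- **(E1)** $|(f^n)'|\ge e^{\kappa n}/C$ and $|f''|\le C|f'|^2$.
- **(E2)** There is an invariant probability $\mu=h\,dx$ with $1/C\le h\le C$ such that $\|P^n\rho-h\int\rho\|_\infty\le Ce^{-\kappa n}\|\rho\|_{BV}$ for all $\rho$ of bounded variation.
- **(E3)** $\operatorname{Leb}\{d<r\}\le Cr^\kappa$ for all $r>0$.

The Lyapunov exponent $\lambda=\int\log|f'|\,d\mu$ equals the entropy of $\mu$.

### 3.2 Examples

We use the Gauss map $x\mapsto 1/x \bmod 1$, the $\beta$-transformations $x\mapsto\beta x\bmod 1$ with $\beta>1$, and **circle maps**, by which we mean $C^2$ maps of $\mathbb T$ with $|f'|>1$. For a circle map we take $\Omega=\mathbb T\setminus f^{-1}(x_*)$, where $x_*$ is a fixed point, and we measure lengths in lifts to $\mathbb R$.

All these maps are admissible, with (E2) being the classical spectral gap (Hofbauer and Keller, 1982; Rychlik, 1983). The density of a circle map is Lipschitz, and it is analytic if the map is (Krzyżewski, 1982).

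### 3.3 Curves of initial conditions

A map $\varphi$ from a compact interval to $\mathbb T$ or $\mathbb R$ is **regular** if it is $C^1$ with a nonvanishing Lipschitz derivative. A family of regular maps is **bounded** if their values, $|\log|\varphi'||$ and $\operatorname{Lip}(\varphi')$ are uniformly bounded. On a fixed interval, such a family has compact closure in $C^1$.

A **curve** is a tuple $(\varphi_1,\dots,\varphi_k)$ of regular maps on $[0,1]$. Put $X_n^i=f_i^n\circ\varphi_i$. The maps are **independent along the curve** if $(X_n^1(t),\dots,X_n^k(t))$ equidistributes for $\mu_1\times\dots\times\mu_k$ for almost every $t$. Joint ergodicity is independence along the diagonal $\varphi_i(t)=t$.

For two maps $f,g$ and a pair $(\varphi,\psi)$, we write
$$X_n=f^n\circ\varphi,\qquad Y_n=g^n\circ\psi,\qquad s_n=\log|Y_n'|-\log|X_n'|.$$

### 3.4 Commensurable maps

A circle map is **linearizable** if it is $C^1$ conjugate to multiplication by an integer. Circle maps $f,g$ are **commensurable** if there are $r\ge1$, lifts $F,G$ of $f^r,g^r$, nonzero integers $p,q$, and a $C^1$ diffeomorphism $E$ of $\mathbb R$ such that
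$$E\circ F=G\circ E,\qquad E(x+p)=E(x)+q. \tag{1}$$
Thus $E$ conjugates finite covers of $f^r$ and $g^r$. A $C^1$ conjugacy carries one invariant density to the other. It is therefore regular, and it is analytic when both maps are.

## 4 Predictability horizons and independence

### 4.1 The building blocks linking sensitivity and independence

**Definition 4.1 (Separated pair).** A pair is *separated* if, for almost every $t$ and every $K$, the set $\{n:|s_n(t)|\le K\}$ has density zero.

**Proposition 4.2 (Separation gives independence).** *Admissible maps are independent along any curve whose components are pairwise separated.*

*Proof sketch.* At most times one derivative is much larger than all the others. There is then an interval on which that trajectory mixes while the others are nearly constant. The fastest map may change with time, which we handle by martingale differences. See Appendix A.2.

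Distinct exponents give separation by the ergodic theorem. When the exponents are equal, we use the following quantity.

**Definition 4.3 (Matched pair).** For maps with the same exponent, the *mean gap* of an interval $J$ is
$$m(J)=\lim_{n\to\infty}\frac1{|J|}\int_J s_n.$$
The pair is *matched* if $m(J)$ does not depend on $J$.

The limit always exists. For circle maps it has a direct meaning. If the images of $J$ reach unit length after $n$ steps of $f$ and after $n'$ steps of $g$, then
$$m(J)=\lambda(n-n')+O(1).$$
Hence $m/\lambda$ measures the difference between two predictability horizons.

**Proposition 4.4 (Unmatched horizons drift apart).** *If two admissible maps with the same exponent admit no matched pair, then every pair is separated.*

*Proof sketch.* The mean gaps of shrinking dyadic intervals form a martingale. When the two derivatives are comparable, this martingale is bounded and, by compactness, has a definite conditional variance. This can happen only at a vanishing proportion of scales. See Appendix A.3.

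### 4.2 Rigidity of matched horizons

**Proposition 4.5 (Rigidity).** *If two circle maps admit a matched pair, they are commensurable, and either both or neither is linearizable. If neither is, all the points $(X_n(t),Y_n(t))$ lie on finitely many closed curves in $\mathbb T^2$.*

*Proof sketch.* Magnifying two nearly identical matched curves produces a small translation symmetry. Arbitrarily small symmetries force linearizability. Otherwise matched curves are isolated, and the iterates of one of them must repeat. See Appendix A.4.

**Theorem 4.6 (Independence or rigidity).** *For circle maps $f_1,\dots,f_k$, the following are equivalent.*

1. *No two of the maps are commensurable.*
2. *The maps are independent along every curve.*
3. *For every curve there is $\alpha>0$ such that, for all Lipschitz $u_1,\dots,u_k$,*
$$\int_0^1\prod_i u_i(X_n^i(t))\,dt=\prod_i\int u_i\,d\mu_i+O(n^{-\alpha}).$$

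*Proof sketch.* The three propositions give (1)$\Rightarrow$(2). The rate follows from an anti-concentration bound for the martingale. Conversely, the graph of a conjugacy violates both (2) and (3). See Appendix A.5.

### 4.3 Deciding a single curve

Commensurable maps may still be independent along the diagonal. For analytic maps we can say exactly when.

**Theorem 4.7 (Analytic dichotomy).** *Let $f_1,\dots,f_k$ be analytic circle maps, no two of which are linearizable with the same absolute degree. For every analytic curve, exactly one of the following holds.*

1. *The maps are independent along the curve.*
2. *Two components form a matched pair, and their joint trajectories are confined to finitely many closed analytic curves.*

*Proof sketch.* An unmatched curve might spend long periods near matched ones. The martingale allows only $O(N^{3/4})$ such visits up to time $N$, and analyticity keeps each visit short. See Appendix A.6.

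### 4.4 Limitations and generalizations

The excluded linear case depends on arithmetic. By Weyl's criterion, $x\mapsto2x$ and $x\mapsto2x+c$ are jointly ergodic exactly when $c$ is normal in base 2, so the dichotomy fails there.

Propositions 4.2 and 4.4 hold for all admissible maps, but we do not classify matched pairs in that generality. We also do not treat the additional zero-entropy factor allowed by Bergelson and Son.

## 5 Applications

### 5.1 Digit expansions

**Theorem 5.1.** *Consider a finite family consisting of pairwise incommensurable circle maps, $\beta$-transformations with distinct non-integer bases, and at most one copy of the Gauss map. These maps are independent along every curve.*

The proof is in Appendix A.7. Distinct integer bases are incommensurable circle maps. Hence, for any distinct $\beta_1,\dots,\beta_r>1$, the continued fraction and the $\beta_i$-expansions of almost every number are jointly normal. This includes the previously excluded base $e^{\pi^2/(6\log2)}\approx10.73$.

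### 5.2 A family with constant entropy

Fix $0<r<1/2$ and consider, on the unit circle,
$$f_a(z)=z\,\frac{z-a}{1-\bar az},\qquad |a|=r.$$
These maps preserve Lebesgue measure. With $b=1+\sqrt{1-r^2}$,
$$|f_a'(z)|=1+\frac{1-r^2}{|z-a|^2}=b\,\frac{|1-\bar az/b|^2}{|1-\bar az|^2}.$$
They all have entropy $\log b<\log2$, so none is linearizable. Since $f_a(0)=0$ and $f_a'(0)=-a$, the first Fourier coefficient of $\log|(f_a^n)'|$ tends to
$$(1-1/b)\,\bar a\sum_{i\ge0}(-a)^i=\frac{(1-1/b)r^2}{a(1+a)}.$$
A matched diagonal would force two of these limits to agree, but $a(1+a)$ is injective for $|a|<1/2$. By Theorem 4.7, any finitely many distinct members of this family are jointly ergodic.

### 5.3 Long-horizon forecasts

Let a system $f$ and a model $g$ be incommensurable circle maps. By Theorem 4.6, the mean squared forecast error of a Lipschitz observable $u$, from a uniform initial state, converges to
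$$\operatorname{Var}_{\mu_f}u+\operatorname{Var}_{\mu_g}u+\Big(\int u\,d\mu_f-\int u\,d\mu_g\Big)^2.$$
This justifies, in our setting, the decorrelation that Aceituno et al. (2025) use in their appendix.

## 6 Conclusion and outlook

Equal entropy synchronizes two predictability horizons only on average. For circle maps, their difference drifts unless the maps are commensurable, and this drift produces independence. Natural next questions are the optimal mixing exponent, several copies of the Gauss map along a curve, and maps with critical points.

## Appendix A: Proofs of the propositions and theorems

Probabilities refer to uniform $t\in[0,1]$. Constants $C,c>0$ may change between lines.

### A.1 Distortion and good times

A *cylinder of rank $n$* is a component of $\{t\in(0,1):X_0(t),\dots,X_{n-1}(t)\in\Omega\}$. On a cylinder, (E1) and the chain rule give
$$|X_n''|\le C|X_n'|^2\quad\text{almost everywhere}. \tag{2}$$
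Thus $\log|X_n'|$ is Lipschitz as a function of $X_n$. For every interval $J$ in a cylinder we obtain:

**(D)** On $J$ we have $|X_n'|\asymp|X_n(J)|/|J|$. For $t$ uniform in $J$, the density of $X_n(t)$ has $BV$ norm at most $C/|X_n(J)|$.

For circle maps, (2) holds across cylinders, and (D) holds whenever $|X_n(J)|$ is bounded. The same distortion estimate gives $|f'|\le C/d$, so $\log|f'|$ has exponential tails by (E3). By (E2), the ergodic theorem applies for Lebesgue almost every $t$.

Call $n$ *$\delta$-good* at $t$ if the interval of radius $\delta/|X_n'(t)|$ about $t$ lies in a cylinder of rank $n$.

**Lemma A.1.** *For almost every $t$, the times that are not $\delta$-good have upper density at most $b(\delta)$, where $b(\delta)\to0$ as $\delta\to0$.*

*Proof.* For large $n$ the interval lies in $(0,1)$. If it lies in a cylinder of rank $i<n$, its image under $X_i$ is within $C\delta e^{-\kappa(n-i)}$ of $X_i(t)$. By induction, $n$ is good unless $d(X_i(t))\le C\delta e^{-\kappa(n-i)}$ for some $i<n$. Each $i$ spoils at most $\kappa^{-1}\log^+(C\delta/d(X_i(t)))$ times. We may therefore take $b(\delta)=\kappa^{-1}\int\log^+(C\delta/d)\,d\mu$, which tends to zero by (E3). ∎

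### A.2 Proof of Proposition 4.2

It suffices to show, for every subfamily, that the time averages of $\prod_i u_i(X_n^i)$ tend to zero almost everywhere when the $u_i$ are Lipschitz, bounded by 1, and of $\mu_i$-mean zero.

Fix $L$ and $\varepsilon>0$. Let $\mathcal F_n^i$ be generated by the rank-$n$ cylinders of $X^i$. Let $S_n^i$ be the union of the rank-$(n-L)$ cylinders $Z$ of $X^i$ such that, for every $j\ne i$,
$$\operatorname{diam}X_n^j(Z)\le\varepsilon,\qquad |(X_n^j)'|<|(X_n^i)'|\ \text{ almost everywhere on }Z.$$
For fixed $n$, these sets are disjoint up to null sets.

We claim that almost every $t$ belongs to $\bigcup_iS_n^i$ for a set of times of density one. Choose $\delta$ small and $B$ large. Outside a set of times of arbitrarily small upper density, $n$ is $\delta$-good for all the maps and $|(X_n^i)'(t)|\le B|(X_{n-L}^i)'(t)|$ for all $i$. For any $R$, separation lets us also assume that some $i$ satisfies $|(X_n^i)'(t)|\ge R|(X_n^j)'(t)|$ for all $j\ne i$. Its cylinder $Z\ni t$ of rank $n-L$ then has
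$$|Z|\le \frac{CB}{R\,|(X_n^j)'(t)|}.$$
For large $R$, it lies in a rank-$n$ cylinder of $X^j$, and $|X_n^j(Z)|\le\varepsilon$. Moreover, $|(X_n^i)'|\ge c(R/B)|(X_n^j)'|$ on $Z$, by (D) and (E1). This proves the claim.

Freezing the other factors on each cylinder gives $\mathcal F_{n-L}^i$-measurable functions $w_n^i$, bounded by 1 and supported in $S_n^i$, such that
$$\Big|\prod_i u_i(X_n^i)-\sum_iw_n^iu_i(X_n^i)\Big|\le C\varepsilon+\mathbf 1\Big\{t\notin\bigcup_iS_n^i\Big\}. \tag{3}$$

Fix $i$ and omit it from the notation. The function $v_n=\mathbb E[u(X_n)\mid\mathcal F_{n+L}]$ is within $Ce^{-\kappa L}$ of $u(X_n)$. Along each residue class modulo $2L$, the variables
$$w_n\big(v_n-\mathbb E[v_n\mid\mathcal F_{n-L}]\big)$$
are bounded martingale differences, so their averages tend to zero almost surely. If $n-L$ is $\delta$-good, then (D) and (E2) give $|\mathbb E[v_n\mid\mathcal F_{n-L}]|\le Ce^{-\kappa L}/\delta$.

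The absolute value of the time average therefore has upper limit at most $C(\varepsilon+e^{-\kappa L}/\delta+b(\delta))$. Let $\varepsilon\to0$, then $L\to\infty$, then $\delta\to0$. ∎

### A.3 The mean gap as a martingale

Put $\ell_n^\varphi=\log|X_n'|-n\lambda$. We say that functions converge *weakly* if their integrals over every subinterval converge.

**Lemma A.2.**

1. *The integrals $\int_J\ell_n^\varphi$ converge uniformly in $J$ and in $\varphi$ from a bounded family. On such a family the limit, written $|J|a_\varphi(J)$, is continuous in $(\varphi,J)$.*
2. *Weak convergence of $\ell_n^\varphi$ or $s_n$ to a Lipschitz function is preserved by regular changes of parameter.*
3. *If (D) applies to $J$ at time $n$, then for $t\in J$,*
$$a_\varphi(J)=\ell_n^\varphi(t)+O\big(\log^2(2+1/|X_n(J)|)\big).$$

*Proof.* (1) By (E2),
$$\int_J(\ell_{n+1}^\varphi-\ell_n^\varphi)=\int(\log|f'|-\lambda)P^n(\varphi_*\mathbf 1_J)=O(e^{-\kappa n}).$$
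Each term is continuous because $\varphi_*\mathbf 1_J$ is uniformly bounded and varies continuously in $L^1$.

(2) The primitives converge uniformly. Integration by parts therefore extends the convergence to Lipschitz weights, which covers changes of variable.

(3) Let $\rho$ be the density in (D), and $B=2+\|\rho\|_{BV}$. Then
$$a_\varphi(J)=\frac1{|J|}\int_J\ell_n^\varphi+\sum_{i\ge0}\int(\log|f'|-\lambda)P^i\rho.$$
The first term is $\ell_n^\varphi(t)+O(1)$. The $i$th summand is $O(Be^{-\kappa i})$. It is also $O(\log B)$, since $P^i\rho\le CB$ and $\log|f'|$ has exponential tails. Summing the smaller bound gives the result. ∎

For equal exponents, $m=a_\psi-a_\varphi$. Being matched is invariant under reparametrization. It also passes between $(\varphi,\psi)$ and $(X_n,Y_n)$ whenever the latter pair is regular.

Let $J_j(t)$ be the open dyadic interval of length $2^{-j}$ containing $t$. A *zoom at scale $j$* is a restriction of some $(X_n,Y_n)$ to $J_j(t)$, rescaled affinely to $[0,1]$.

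**Lemma A.3.** *Let $\mathcal K$ be a closed bounded family of pairs containing no matched pair. For almost every $t$, only $O(N^{3/4})$ scales $j\le N$ have a zoom in $\mathcal K$.*

*Proof.* Since $|J|m(J)$ is additive, $M_j=m(J_j(t))$ is a martingale.

Let $n$ be the largest rank of a cylinder of $X$ containing $J_j(t)$. Then $n\le C(j+1)$ by (E1), and maximality gives $|X_n(J_j(t))|\ge d(X_n(t))$. By Lemma A.2(3),
$$|a_\varphi(J_{j+1}(t))-a_\varphi(J_j(t))|\le C\max_{n\le C(j+1)}\log^2\big(2+1/d(X_n(t))\big).$$
The densities of the $X_n$ are uniformly bounded. By (E3) and a union bound, the right side has $L^2$ norm $O(\log^2(j+2))$. The same holds for $\psi$. Orthogonality of martingale increments gives $\|M_j\|_2=O(j^{2/3})$.

Let $\Psi(x)=\sqrt{1+x^2}$. For a pair $\pi$ on $[0,1]$, set
$$V_L(\pi)=2^{-L}\sum_{J\text{ dyadic},\,|J|=2^{-L}}\Psi(m_\pi(J))-\Psi(m_\pi([0,1])).$$
This is continuous in $\pi$ and nondecreasing in $L$. By strict convexity and Lemma A.2(1), it is positive for some $L$ unless $\pi$ is matched. Compactness gives $L$ and $v>0$ with $V_L\ge v$ on $\mathcal K$.

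The variables $D_j=\mathbb E[\Psi(M_{j+L})\mid J_j]-\Psi(M_j)$ are nonnegative, and $D_j\ge v$ when scale $j$ has a zoom in $\mathcal K$. Telescoping gives $\mathbb E\sum_{j\le N}D_j=O(N^{2/3})$. Markov's inequality and Borel–Cantelli along $N=2^i$ give $\sum_{j\le N}D_j=O(N^{3/4})$ almost surely. ∎

**Proof of Proposition 4.4.** Consider the times $n$ that are $\delta$-good for both maps and satisfy $|s_n(t)|\le K$. Let $j(n)$ be the least $j$ with $2^{-j}\le\delta e^{-K}/|X_n'(t)|$. By (2) and (D), the corresponding zooms lie in a fixed bounded family. Its closure contains no matched pair, by hypothesis.

The ergodic theorem gives $j(n)=O(n)$, and (E1) shows that $n\mapsto j(n)$ has bounded multiplicity. By Lemma A.3, there are $O(N^{3/4})$ such times up to $N$. Now apply Lemma A.1 and let $\delta\to0$. ∎

### A.4 Rigidity

In this subsection $f,g$ are circle maps with the same exponent, lifted to $\mathbb R$.

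**Lemma A.4 (Horizons).** *Fix a pair. If $t\in J$, $1\le|X_n(J)|\le10$ and $|\psi(J)|\le1$, then*
$$1+|s_n(t)|\asymp1+|m(J)|.$$

*Proof.* Let $n'$ be the first time with $|Y_{n'}(J)|\ge1$. Lemma A.2(3) gives
$$a_\varphi(J)=\log\frac1{|J|}-n\lambda+O(1),\qquad a_\psi(J)=\log\frac1{|J|}-n'\lambda+O(1). \tag{4}$$
Thus $m(J)=\lambda(n-n')+O(1)$. Also $s_n(t)=\log|Y_n'(t)/Y_{n'}'(t)|+O(1)$. Both quantities in the statement are therefore comparable to $1+|n-n'|$. ∎

**Lemma A.5.** *If $f$ is linearizable, then $\ell_n^\varphi$ converges weakly to a Lipschitz function for every regular $\varphi$. If this convergence holds for one regular $\varphi$, then $f$ is linearizable.*

*Proof.* If $H$ linearizes $f$, then
$$\ell_n^\varphi=\log|(H\circ\varphi)'|-\log|H'\circ X_n|,$$
and the last term converges weakly to a constant by (E2).

Conversely, Lemma A.2(2) shows that $\ell_n=\ell_n^{\mathrm{id}}$ has a Lipschitz weak limit on some interval $U$. Since $\ell_n\circ f^i=\ell_{n+i}-\ell_i$, the same holds on $f^i(U)$, and hence on the whole circle. The limit $w$ satisfies $w=\log|f'|-\lambda+w\circ f$. The circle diffeomorphism with derivative proportional to $e^w$ therefore conjugates $f$ to an affine map, which a rotation conjugates to a linear one. ∎

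Call a regular map $\gamma$ a *matching* if $(\mathrm{id},\gamma)$ is matched, and denote its mean gap by $c(\gamma)$. A *global matching* is a diffeomorphism of $\mathbb R$ that is a matching on every compact interval. Matchings are preserved by integer translations of either variable, and by $\gamma\mapsto g^n\gamma f^{-n}$ for $n\in\mathbb Z$.

If $\gamma,\tilde\gamma$ are matchings, then $H=\gamma^{-1}\tilde\gamma$ is a matching of $f$ with itself wherever it is defined, because $s_n^H=s_n^{\tilde\gamma}-s_n^\gamma\circ H$.

**Lemma A.6 (Isolation).** *Suppose that $f$ is not linearizable. Let $H_k$ be matchings of $f$ with itself on intervals of length bounded below, with $\operatorname{Lip}(H_k')$ bounded and $\|H_k-\mathrm{id}\|_{C^1}\to0$. Then $H_k=\mathrm{id}$ for large $k$.*

*Proof.* Suppose that $H_k(x_k)\ne x_k$ along a subsequence. Let $B=\max|f'|$ and fix a small $\tau>0$. Choose $n=n_k\to\infty$ such that
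$$\tau\le|f^nH_k(x_k)-f^n(x_k)|\le B\tau.$$
Put $b_k=|(f^n)'(x_k)|$ and $\varphi_k(z)=f^n(x_k\pm z/b_k)$. Choose the sign so that positive $z$ points into the longer side of the domain of $H_k$. By (2), there is $r>0$, independent of $k$ and $\tau$, such that $1/2\le|\varphi_k'|\le2$ and $|\varphi_k''|\le C$ on $[-8r,8r]$.

We can write $f^nH_k(x_k\pm z/b_k)=\varphi_k(\eta_k(z))$. Here $\eta_k'\to1$ uniformly, $\operatorname{Lip}(\eta_k')\to0$, and $\tau/2\le|\eta_k(0)|\le2B\tau$. The pair $(\varphi_k,\varphi_k\circ\eta_k)$ is matched on $[0,4r]$. Subtract integers and pass to a subsequence. By Lemma A.2(1), we obtain a matched pair
$$(\varphi,\varphi(\cdot+\sigma)),\qquad \tau/2\le|\sigma|\le2B\tau.$$

Let $A(z)=\lim_n\int_0^z\ell_n^\varphi$. The matching says that $A(z+\sigma)-A(z)$ is affine on $[0,4r]$. Consequently $A(z+i\sigma)-A(z)$ is affine on $[r,3r]$ for every integer $i$ with $|i\sigma|\le r$.

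Now let $\tau\to0$ along a sequence for which $\varphi$ converges to some $\varphi_0$. The functions $A$ converge uniformly to the corresponding function $A_0$. Hence $A_0(z+u)-A_0(z)$ is affine on $[r,3r]$ for every $|u|<r$. The distribution $A_0''$ is therefore constant on $(r,3r)$, so $\ell_n^{\varphi_0}$ converges weakly there to an affine function. This contradicts Lemma A.5. ∎

**Lemma A.7.** *Suppose that $f$ is not linearizable. Two matchings on an interval that agree on a nondegenerate subinterval are equal. A bounded family of matchings on a fixed interval is finite.*

*Proof.* Suppose that a maximal interval of agreement has an endpoint in the interior of the domain. Shift that interval slightly past the endpoint and apply Lemma A.6 to $\gamma^{-1}\tilde\gamma$. This extends the agreement, a contradiction.

An infinite bounded family would contain a $C^1$-convergent sequence of distinct maps $\gamma_k$. By Lemma A.6, $\gamma_k^{-1}\gamma_{k+1}$ is eventually the identity on a smaller interval. This contradicts the first assertion. ∎

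**Proof of Proposition 4.5.** If one map is linearizable, Lemma A.5 shows that both are. Their absolute degrees then equal $e^\lambda$, so their squares are $C^1$ conjugate.

Suppose that neither is. Put $\gamma=\psi\circ\varphi^{-1}$ and $\gamma_n=g^n\gamma f^{-n}$. Since the mean gap is constant, Lemma A.4 bounds $|\log|\gamma_n'||$ uniformly. Then (2) bounds $\operatorname{Lip}(\gamma_n')$. By Lemma A.7, the restrictions of the $\gamma_n$ to intervals $[i,i+1]$ form a finite set, up to integer translations.

For large $n$, two such restrictions of the same $\gamma_n$ must coincide. Thus $\gamma_n(x+p)=\gamma_n(x)+q$ on a unit interval, for some nonzero integers $p,q$. By Lemma A.7, this holds wherever both sides are defined. So $\gamma_n$ extends to a global matching $E_n$ with $E_n(x+p)=E_n(x)+q$.

The same lemma shows that $E_{n+1}=gE_nf^{-1}$, and that there are finitely many $E_n$ up to integer translations. Two of them therefore coincide up to translation, which gives
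$$g^r(E(x))+j=E(f^r(x)+i)$$
for some $E=E_n$ and integers $r\ge1$, $i$, $j$. This is (1).

The graphs of the $E_n$ project to finitely many closed curves. The finitely many earlier $\gamma_n$ lie on their pullbacks, which are also closed curves. ∎

We record a consequence for non-linearizable maps. **Every matching extends to a unique global matching, which is analytic if $f$ and $g$ are.** Indeed, the extension is a pullback of the conjugacy $E$.

### A.5 Proof of Theorem 4.6

Propositions 4.2, 4.4 and 4.5 give (1)$\Rightarrow$(2). If two maps are commensurable, their trajectories from $(t,E(t))$ stay on finitely many closed curves. These have product measure zero, so (2) and (3) both fail. It remains to prove (1)$\Rightarrow$(3).

**Lemma A.8.** *Let a martingale have increments bounded by $b$, with conditional variances at least $v>0$. There are $C,\theta>0$, depending only on $b$ and $v$, such that $\Pr(|M_n|\le K)\le C(K^2/n)^\theta$ for $K\ge1$.*

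*Proof.* Put $R=8b^2$, $\theta=v/(2R)$ and $U(x,\tau)=\tau^{-\theta}e^{-x^2/(R\tau)}$. Let $\xi$ be an increment and $\tau\ge1$. Cauchy–Schwarz, Hoeffding's lemma, and $e^{-y}\le1-y/2$ on $[0,1]$ give, conditionally on the past,
$$\mathbb E\,e^{-(2x\xi+\xi^2)/(R\tau)}\le e^{x^2/(2R\tau^2)-\theta/\tau}\le\frac{U(x,\tau+1)}{U(x,\tau)}.$$
Thus $\mathbb E\,U(x+\xi,\tau)\le U(x,\tau+1)$. Iterating gives $\mathbb E\,U(M_n,K^2)\le n^{-\theta}$, and Markov's inequality finishes the proof. ∎

We first show that every pair of components satisfies
$$\Pr(|s_n|\le\log n)=O(n^{-\alpha}) \tag{5}$$
for some $\alpha>0$. For distinct exponents, this follows from Chebyshev's inequality and (E2).

For equal exponents, let $Z_n(t)$ be the rank-$n$ cylinder of $X$ containing $t$, and consider the martingale $m(Z_n(t))$. Except for two end cylinders of exponentially small length, each cylinder is *full*, meaning that its image has length one.

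For a full cylinder $Z$ of large rank $n$, let $n'$ be the first time with $|Y_{n'}(Z)|\ge1$. After rescaling, $(X_n,Y_{n'})$ on $Z$ belongs to a fixed closed bounded family. Its mean gaps differ from the original ones by the constant $(n'-n)\lambda$. No member of this family is matched, by Proposition 4.5.

The variance of the mean gap over subcylinders $L_0$ ranks deeper is continuous on this family, nondecreasing in $L_0$, and eventually positive at each member. By compactness, for some $L_0$ the increments over $L_0$ steps are uniformly bounded and have conditional variances bounded below. Apply Lemma A.8 from a rank near $n/2$ to rank $n$, conditionally on a full cylinder. Together with Lemma A.4, this proves (5).

Now let $B$ bound all the $|f_i'|$. In Appendix A.2, take
$$L=\Big\lfloor\frac{\log n}{2\log B}\Big\rfloor,\qquad\varepsilon=Cn^{-1/2}.$$
By (5), outside a set of measure $O(n^{-\alpha})$, some derivative $|(X_n^i)'(t)|$ exceeds all the others by a factor $n$. The cylinder $Z\ni t$ of $X^i$ of rank $n-L$ then has length at most $Cn^{-1/2}/|(X_n^j)'(t)|$ for every $j\ne i$. On $Z$, the derivative of $X_n^j$ varies by a bounded factor by (2), while $|(X_n^i)'|\ge c\,n^{1/2}|(X_n^j)'(t)|$. Hence $t\in S_n^i$.

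For centered $u_i$, (D) and (E2) give
$$\int w_n^iu_i(X_n^i)=O(e^{-\kappa L}+e^{-\kappa(n-L)}).$$
Integrating (3) gives polynomial decay. General observables follow by writing each as its mean plus a centered function. ∎

### A.6 Proof of Theorem 4.7

A matched pair gives alternative (2) by Appendix A.4, and this excludes independence. By the preceding propositions, it remains to prove that an unmatched analytic pair is separated when $f,g$ have equal exponents and are not linearizable.

Reparametrize the pair as $(\mathrm{id},\gamma)$. Restrict $t$ to a compact subinterval of the interior of its domain, and consider only sufficiently large times. Write
$$x_n=f^n(t),\qquad W_n=[x_n-1,x_n+1],\qquad\gamma_n=g^n\gamma f^{-n}.$$
For a global matching $E$, put $E_n=g^nEf^{-n}$ and $\Delta_n(E)=\|\gamma_n-E_n\|_{C^2(W_n)}$.

**Analytic bounds.** If $|s_n(t)|\le K$, then $\gamma_n-\gamma_n(x_n)$ is holomorphic and bounded on a complex neighbourhood of $[x_n-2,x_n+2]$, with size and bound independent of $n$ and $t$.

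Indeed, Lemma A.4 bounds $|\log|\gamma_n'||$ on $[x_n-3,x_n+3]$. The maps $f^{-n}$ and $g^{-n}$ are univalent on a fixed strip about $\mathbb R$. By Koebe's theorems, $\gamma f^{-n}$ sends discs of a small fixed radius into the image of that strip under $g^{-n}$, with the required bounds.

**Constants.** Fix $K$, and let $C_0\ge1$ be the comparison constant in Lemma A.4. Put
$$K_1=C_0(1+K)+1,\qquad K_2=C_0(2+K_1),\qquad K_3=K_2+\sup_i\|s_{i+1}-s_i\|_\infty.$$
By Lemma A.2(1), for small $\varepsilon>0$,
$$|s_i(t)|\le K_3,\quad\Delta_i(E)<\varepsilon\quad\Longrightarrow\quad|m(f^{-i}W_i)-c(E)|\le1. \tag{6}$$
Call $i$ *free* if $|s_i(t)|\le K_3$ and $\Delta_i(E)\ge\varepsilon$ for every global matching $E$.

**Step 1: there are few free times.** At a free time $i$, zoom into a dyadic interval containing $t$ whose image lies in $W_i$ and has length bounded below. These zooms form a bounded family.

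Its closure contains no matched pair. Otherwise, after integer translations, a subsequence of the curves $\gamma_i$ would converge in $C^2$ to an analytic curve that is a matching on a subinterval. This limit would equal an analytic global matching on the whole window, contradicting freeness.

Lemma A.3 now shows, as in the proof of Proposition 4.4, that almost surely there are $O(N^{3/4})$ free times up to $N$.

**Step 2: every visit begins at a free time.** Suppose that $|s_n(t)|\le K$ and $n$ is not free. Choose $E$ with $\Delta_n(E)<\varepsilon$. By (6) and Lemma A.4, $|c(E)|\le K_1$. Backward induction with the same two facts gives $|s_i(t)|\le K_2$ for as long as $\Delta_i(E)<\varepsilon$.

Let $n_0<n$ be the last time with $\Delta_{n_0}(E)\ge\varepsilon$. We check that, for all but countably many $t$, this time exists for large $n$ and tends to infinity with $n$. By Lemma A.7 there are only countably many global matchings. Since $\gamma$ is analytic and unmatched, we may assume that $\gamma(t)\ne E(t)$ for all of them. At any fixed time $i$ with $|s_i(t)|\le K_2$, only finitely many satisfy $\Delta_i(E)<\varepsilon$. For each of those, $|g^n\gamma(t)-g^nE(t)|\to\infty$, so its visit ends.

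We have $|s_{n_0}(t)|\le K_3$. If $\Delta_{n_0}(\tilde E)<\varepsilon$ for some $\tilde E$, then $\Delta_{n_0+1}(\tilde E)\le C\varepsilon$. The matchings $E_{n_0+1}$ and $\tilde E_{n_0+1}$ would then be within $(C+1)\varepsilon$ in $C^2(W_{n_0+1})$. For small $\varepsilon$, Lemmas A.6 and A.7 force $E=\tilde E$, a contradiction. Hence $n_0$ is free.

**Step 3: visits are short.** Put $i=n_0$. Expansion of $g$ gives
$$|\gamma_i(x_i)-E_i(x_i)|\le Ce^{-\kappa(n-i)}. \tag{7}$$
Because $\Delta_{i+1}(E)<\varepsilon$, the quantities $|E_i-\gamma_i|$, $|\log|E_i'||$ and $|E_i''|$ are uniformly bounded on $f^{-1}W_{i+1}$, whose length is bounded below. By Lemma A.7, for $x_i$ in a given interval $Q=[q,q+1]$ with $q\in\mathbb Z$, only boundedly many $E_i$ can occur. After integer translations they belong to a fixed finite set.

Each relevant difference $\gamma_i-E_i$ is therefore holomorphic and bounded on a fixed neighbourhood of $[q-1,q+2]$. Its $C^2$ norm on that interval is at least $\varepsilon$. Cartan's sublevel estimate for analytic functions gives uniform constants $C,a>0$ such that
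$$\operatorname{Leb}\{x\in Q:|\gamma_i(x)-E_i(x)|\le\eta\}\le C\eta^a.$$
Pull this back using (D), sum over $Q$, and take $\eta=e^{-i^{1/8}}$. The resulting probabilities are summable in $i$. By Borel–Cantelli and (7), almost surely $n-n_0\le Cn^{1/8}$ for large $n$.

Every large $n\le N$ with $|s_n(t)|\le K$ is thus within $CN^{1/8}$ of a free time. There are $O(N^{7/8})$ such times, so the pair is separated. ∎

### A.7 Proof of Theorem 5.1

By Propositions 4.2 and 4.4, it suffices to exclude matched pairs between maps of equal exponent. Proposition 4.5 handles two circle maps, and distinct $\beta$-transformations have distinct exponents.

For a $\beta$-transformation, $\ell_n^\varphi=\log|\varphi'|$. If it were matched with a circle map, Lemma A.5 would make that map linearizable. Then $\beta=e^\lambda$ would be an integer, contrary to the hypothesis.

Finally, let $f$ be the Gauss map and $\varphi$ any regular map. Choose an interior parameter at which $\varphi$ is a nonzero rational. For some fixed $n$ and all small $r$, an adjacent interval $J_r$ of length $r$ lies in a cylinder of rank $n$, and $X_n(J_r)=(0,r')$ with $r'\asymp r$. The density $\rho$ in (D) has $BV$ norm $O(1/r)$, and
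$$\int\rho\log|f'|\ge2\log(1/r)-C.$$
In the formula
$$P\rho(y)=\sum_{k\ge1}(k+y)^{-2}\rho\big(1/(k+y)\big),$$
only terms with $k\ge c/r$ occur. Hence $\|P\rho\|_{BV}\le (C/r)\sum_{k\ge c/r}k^{-2}\le C$. By (E2), all later terms in the series for $a_\varphi(J_r)$ sum to $O(1)$. Therefore
$$a_\varphi(J_r)\ge2\log(1/r)-C.$$
For a circle map, (4) gives $a_\psi(J_r)\le\log(1/r)+C$. For a $\beta$-transformation, $a_\psi(J_r)$ is bounded. In both cases $m(J_r)\to-\infty$ as $r\to0$, so the pair is not matched. ∎
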